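# HOW CLOSELY THE MANY-ITEM MIN–MAX INVENTORY PROBLEM CAN BE SOLVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the purchase of $n$ items when only the means and the covariance matrix of the demands are known, with no restriction on the sign of demand. Stock levels are judged by their worst-case expected loss of profit, relative to certain demand. A semidefinite program of polynomial size finds stock levels within a factor $O(\sqrt{\log n})$ of the min–max loss. Under the exponential time hypothesis, no polynomial-time method attains a factor $o(\sqrt{\log n/\log\log n})$, either in choosing the stock or in estimating the loss. When the ratios of cost to price lie in a fixed set, we find the best factor for estimating the loss exactly, assuming P ≠ NP. It is attained by Scarf's one-item formula.

## I. INTRODUCTION

Scarf [1] showed how to stock one item when only the mean and variance of its demand are known. A firm usually carries many items, and the records that give the variances also give the covariances. These rule out many distributions, and so ought to make the min–max solution less conservative. The question here is how much of this information an efficient procedure can use.

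Item $i$ has price $r_i$ and cost $c_i=p_ir_i$, with $0<p_i<1$. Its demand is $\mu_i+X_i$, where $X$ has mean zero, covariance matrix $\Sigma$ and variances $\sigma_i^2>0$. If we stock $\mu_i+y_i$, the expected profit is at least $\sum(r_i-c_i)\mu_i-L(y)$, where

$$L(y)=\sup_X\ \sum_{i=1}^n r_i\big[E(X_i-y_i)^+ +p_iy_i\big].$$

Each bracket is at least $\min(p_i,1-p_i)|y_i|$. The min–max loss is $V=\min_yL(y)$. The supremum covers all distributions on $\mathbb R^n$ with the given moments; nonnegative demand is discussed in Section V. Data are rational, $n\ge2$, and algorithms are deterministic. An algorithm *chooses the stock within* $\alpha$ if it finds $y$ with $L(y)\le\alpha V$. It *estimates the loss within* $\alpha$ if it finds a number in $[V,\alpha V]$.

Scarf's rule may be applied to each item separately. It takes $y_i=\sigma_if(p_i)$ and guarantees $L(y)\le S$, where

$$s(p)=\sqrt{p(1-p)},\qquad f(p)=\frac{1-2p}{2s(p)},\qquad S=\sum r_i\sigma_is(p_i).$$

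This can be far from optimal. Let all the $X_i$ be equal, with variance one, and let $r_i=2^i$, $p_i=4^{-i}$. The rule loses at least $n/4$, while $y_i=2^i/\sqrt n$ loses at most $3\sqrt n$.

Gallego and Moon [2] treated many items without using covariances. Delage and Ye [3] solve covariance problems whose loss is a maximum of few linear pieces, but here there are $2^n$ pieces. Bertsimas, Doan, Natarajan and Teo [4] showed that exact solution of general two-stage problems is NP-hard. Hanasusanto, Kuhn, Wallace and Zymler [5] did so for a many-item inventory model and proposed quadratic decision rules. Natarajan and Teo [6] gave a semidefinite relaxation. Liu, Gao, Zhang and Zheng [7] give an approximation with performance bounds for a risk-averse version. For the problem above, we know of no published polylogarithmic factor valid for all data, and no published result excluding all constant factors.

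Section II attains the factor $O(\sqrt{\log n})$. The method also covers linear constraints on the stock and sums of convex piecewise linear losses. Section III shows that no constant factor is possible unless P = NP. Under the exponential time hypothesis, it shows that our factor is best possible up to $\sqrt{\log\log n}$.

These hard instances involve very small ratios $p_i$, and one may doubt their relevance. Section IV therefore restricts the ratios to any fixed set. Unless P = NP, no efficient estimate of the loss then has a better worst-case factor than $S$, which ignores the covariances altogether.

## II. AN APPROXIMATE SOLUTION OF THE PROBLEM

We treat a more general problem. Let $y$ range over a nonempty bounded rational polyhedron. Let $\ell_i(x,y)$ be the maximum of a given list of rational affine functions of $x\in\mathbb R$ and $y$. We wish to minimize

$$F(y;\Sigma)=\sup_X\sum_{i=1}^nE\,\ell_i(X_i,y).$$

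Adding independent centered noise cannot decrease a convex loss, so $F$ increases with $\Sigma$ in the semidefinite order.

If $X$ has covariance $\Sigma+\epsilon I$, then $X'=\Sigma(\Sigma+\epsilon I)^{-1}X$ has covariance at most $\Sigma$, and $E\|X-X'\|^2\le n\epsilon$. At the price of an arbitrarily small additive error, we may therefore take $\Sigma$ positive definite. After a rational change of units, its diagonal entries lie in $[1,2]$. Let $\Lambda$ be a Lipschitz constant in $x$ for all the $\ell_i$.

Scarf bounded the loss of one item by one quadratic. We use a different quadratic for each range of magnitudes, and require a single quadratic form to dominate all of them. Put $b=\lceil\log_2n\rceil$ and define the windows

$$W_g=\{gb,\,gb+1,\dots,(g+2)b\},\qquad 0\le g\le\bar g.$$

Write $\bar\jmath=(\bar g+2)b$. Let $\hat F(y)$ be the infimum of $\sum a_i+\operatorname{tr}Q\Sigma$ subject to

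$$a_i\ge\ell_i(0,y),\qquad d_{ig}\ge0,\qquad Q\succeq\operatorname{diag}(d_{1g},\dots,d_{ng}),$$

$$\tfrac12\big[\ell_i(12\cdot2^j,y)+\ell_i(-12\cdot2^j,y)\big]\le a_i+4^jd_{ig}\qquad(j\in W_g).$$

**Lemma 1.** *With $\kappa=620\sqrt b$, every $y$ satisfies*

$$F(y;\Sigma)-4n\Lambda2^{-\bar\jmath}\ \le\ \hat F(y)\ \le\ F(y;\kappa^2\Sigma).$$

We first draw the consequences. Minimizing $\hat F$ is a semidefinite program in $(y,a,d,Q)$. It is strictly feasible for each $y$, and its sublevel sets have explicit bounds because $\Sigma$ is positive definite. The ellipsoid method therefore solves it to additive accuracy $\epsilon$ in polynomial time. A value of $\bar g$ logarithmic in $n\Lambda/\epsilon$ makes the error term in the lemma smaller than $\epsilon$.

In the inventory problem, multiplying $X$ and $y$ by $\kappa$ multiplies the loss by $\kappa$. Hence $\min_yF(y;\kappa^2\Sigma)=\kappa V$. The bound $V\le S$ confines the minimizer to an explicit box. The normal distribution gives an explicit positive lower bound on $V$, which fixes the accuracy needed.

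For any nonnegative losses we have $F(y;\kappa^2\Sigma)\le\kappa^2F(y;\Sigma)$. To see this, mix a distribution of covariance $\kappa^2\Sigma$, with weight $\kappa^{-2}$, and the point mass at zero.

To prove the lemma, fix $y$, omit it from the notation, and put

$$e_i(x)=\tfrac12[\ell_i(x)+\ell_i(-x)]-\ell_i(0).$$

This function is even and convex and vanishes at zero. Thus $e_i(tx)\ge te_i(x)\ge0$ for $t\ge1$.

**The first inequality.** Subtracting from $\ell_i$ a supporting line at zero leaves a nonnegative function with even part $e_i$. Therefore

$$E\ell_i(X_i)\le\ell_i(0)+2Ee_i(X_i).$$

Take feasible $a,d,Q$ and write $\tau=\operatorname{tr}Q\Sigma$. Then $\sum_id_{ig}\le\tau$ for each $g$.

Given $x\in\mathbb R^n$, let $j_i$ be the least integer $j\ge0$ with $\min(|x_i|,2^{\bar\jmath})\le2^j$. Then

$$e_i(x_i)\le e_i(2^{j_i})+\Lambda2^{-\bar\jmath}x_i^2.$$

For any window $W_h$ containing $j_i$, the constraints give

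$$12\,e_i(2^{j_i})\le a_i-\ell_i(0)+4^{j_i}d_{ih}.$$

Let $g$ be the least index with $\max_ij_i\le(g+2)b$. We sum the terms $4^{j_i}d_{ih}$ over three kinds of item.

1. If $j_i=0$, use $h=0$. These items contribute at most $\tau$.
2. If $j_i\ge1$ and $j_i\in W_g$, use $h=g$. Since $4^{j_i}\le4x_i^2$, these contribute at most $4x^TQx$.
3. Otherwise $j_i<gb$. Then $g\ge1$, so some index exceeds $(g+1)b$, and $\|x\|^2\ge4^{(g+1)b}\ge4n^24^{j_i}$. These items contribute at most $\tau\|x\|^2/(4n)$.

The expected total is at most $5.5\,\tau$. It follows that

$$\sum E\ell_i(X_i)\le\sum\ell_i(0)+\tfrac16\sum\big(a_i-\ell_i(0)\big)+\tfrac{11}{12}\tau+4n\Lambda2^{-\bar\jmath},$$

which gives the first inequality.

**The second inequality.** Take $a_i=\ell_i(0)$ and

$$d_{ig}=\max_{j\in W_g}4^{-j}e_i(12\cdot2^j),$$

with the maximum attained at $j(i,g)$. The remaining minimization over $Q$ is strictly feasible. By semidefinite duality there are matrices $C_g\succeq0$, with sum $\Sigma$, such that

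$$\hat F\le\sum_i\ell_i(0)+\sum_{i,g}d_{ig}(C_g)_{ii}.\tag{1}$$

Discard those $g$ with $C_g=0$. Put $\pi_g=\operatorname{tr}C_g/\operatorname{tr}\Sigma$ and $C'_g=(C_g+\pi_g\Sigma)/4$. The $C'_g$ sum to $\Sigma/2$, and their diagonal entries lie between $\pi_g/4$ and $\min(1,n\pi_g)$. Define

$$k(i,g)=\big\lceil j(i,g)-\log_4(C'_g)_{ii}\big\rceil\ \ge\ gb.$$

For fixed $g$ this takes at most $2b+\log_4(4n)+2\le6b$ values.

For each pair $(g,k)$ that occurs, choose an event of probability $4^{-k}/2$. The probabilities total at most $8/9$, so the events may be taken disjoint. On the event $(g,k)$, let $X$ be $500\cdot2^k$ times a centered normal vector of covariance $C'_g$. Elsewhere let $X=0$. Then $X$ is symmetric, with covariance at most $\frac32\,500^2b\,\Sigma\preceq\kappa^2\Sigma$.

Write $j=j(i,g)$. The event $(g,k(i,g))$ has probability at least $4^{-j}(C_g)_{ii}/32$. On it, $X_i$ is normal with standard deviation at least $500\cdot2^j$, so the conditional mean of $|X_i|$ exceeds $384\cdot2^j$. By Jensen's inequality, the conditional mean of $e_i(X_i)$ is at least

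$$32\,e_i(12\cdot2^j)=32\cdot4^jd_{ig}.$$

Hence $Ee_i(X_i)\ge\sum_gd_{ig}(C_g)_{ii}$. By symmetry $E\ell_i(X_i)=\ell_i(0)+Ee_i(X_i)$, and (1) completes the proof.

No effort has been made to reduce the constant. We have obtained the following.

**THEOREM 1.** *In time polynomial in the size of the data and $\log(1/\epsilon)$, one can find a feasible $y$ and a number $U$ with*

$$F(y;\Sigma)\le U\le\min_{y'}F(y';\kappa^2\Sigma)+\epsilon,\qquad\kappa=O(\sqrt{\log n}).$$

*For nonnegative losses, $U$ is at most $O(\log n)$ times the min–max value, plus $\epsilon$. In the inventory problem of Section I, the stock can be chosen and the loss estimated within $O(\sqrt{\log n})$ in polynomial time.*

## III. THE LIMIT ON EFFICIENT SOLUTIONS

Guruswami, Raghavendra, Saket and Wu [8], and Briët, Regev and Saket [9], encode a formula in a subspace that contains a concentrated vector only when the formula is satisfiable. We follow their plan, but one vector is not enough here. We need a whole distribution of such vectors, whose second moments can be written down without knowing a satisfying assignment.

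For this we use Shamir's secret sharing [10] and the checking of computations through pairs of views, due to Ishai, Kushilevitz, Ostrovsky and Sahai [11]. Broadbent and Grilo [12] use local simulation in a similar spirit for quantum marginals. Below, avg denotes a uniform average.

**Lemma 2.** *There are absolute constants $\theta<1$ and $D\ge8$, with $D$ a power of two, for which the following holds. From a Boolean formula of length at most $m$ one can compute, in time polynomial in $m$, a rational matrix $B$. Its rows are indexed by pairs $(v,a)$, where $v$ is one of $M\ge m$ "sites" and $a$ is one of $D$ "views," and:*

*(a) The rows at any one site are orthogonal, with squared length $1/D$. The number $M$ and the matrix $B^TB$ depend only on $m$.*

*(b) If the formula is satisfiable, there are jointly distributed random views $a(v)$ with*

$$P\{a(v)=a,\ a(v')=a'\}=(BB^T)_{(v,a),(v',a')}.$$

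*(c) If it is unsatisfiable, then for every $u$ and every $Z$ in the range of $B^{\otimes u}$,*

$$\operatorname*{avg}_v\max_aZ(v,a)^2\le\theta^u\operatorname*{avg}_v\sum_aZ(v,a)^2,$$

*where $v$ and $a$ now range over $u$-tuples.*

We apply the lemma first and prove it afterwards.

**The covariance matrix.** Let $U_1,\dots,U_K$ be finite sets of rational vectors in $\mathbb R^q$. Suppose the vectors $w\in U_k$ have length $\sigma_k$ and average zero, and that

$$\operatorname*{avg}_{w\in U_k}ww^T=\sigma_k^2\,\Pi/\operatorname{rank}\Pi$$

for one orthogonal projection $\Pi$. Let $\Omega_k$ be a family of maps from $u$-tuples of views to $U_k$. We require that a random member take independent uniform values at any four distinct arguments.

The items of class $k$ are the triples $(k,v,\omega)$, with $v$ a $u$-tuple of sites and $\omega\in\Omega_k$. Define a matrix $\Gamma$ by

$$Z=(B^{\otimes u}\otimes I_q)\zeta,\qquad(\Gamma\zeta)_{k,v,\omega}=\sum_a\langle\omega(a),Z(v,a)\rangle.$$

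Take $\Sigma=\Gamma\Gamma^T$. By (a), items of class $k$ have variance $\sigma_k^2$.

Every centered $X$ with this covariance equals $\Gamma\zeta$ almost surely, where $\zeta=\Gamma^+X$ and $\Gamma^+$ is the pseudoinverse. Here $E\zeta\zeta^T\preceq I$. Put

$$R_v^2=\frac{\sum_a\|\Pi Z(v,a)\|^2}{\operatorname{rank}\Pi},\qquad\beta_v=\max_a\|Z(v,a)\|.$$

Then $ER_v^2\le1$. For fixed $\zeta$ and $v$ and random $\omega$, the number $X_{k,v,\omega}/\sigma_k$ is a sum of four-wise independent centered terms. They are bounded by $\beta_v$ and have total variance $R_v^2$.

If the formula is unsatisfiable, applying (c) to each of the $q$ coordinates gives

$$\operatorname*{avg}_v\beta_v^2\le\theta^u\operatorname*{avg}_v\sum_a\|Z(v,a)\|^2.\tag{2}$$

The right side has expectation at most $\theta^uq$.

If the formula is satisfiable, use $u$ independent copies of (b) to define $a(v)$ on $u$-tuples. Let $\eta$ be independent of them, with $E\eta\eta^T=I_q$ and $\Pi E\eta=0$. The array $\mathbf 1\{a(v)=a\}\eta$ has second moment matrix $(BB^T)^{\otimes u}\otimes I_q$. Hence

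$$X_{k,v,\omega}=\langle\omega(a(v)),\eta\rangle\tag{3}$$

is centered and has covariance $\Sigma$.

**The instances.** Given $K\ge2$, take $q=4^K$ and $\Pi=I$. Form the block diagonal orthogonal matrix whose blocks are normalized Hadamard matrices of order $4^{K-k}$. Let $U_k$ consist of its rows and their negatives, so that $\sigma_k=1$. Let $\eta$ be $2^K$ times a random coordinate vector with a random sign. Then (3) equals each of $\pm2^k$ with probability $4^{-k}/2$, and is otherwise zero.

Let $u$ be a fixed integer multiple of $K$ for which $\theta^uq\le1$. For $\Omega_k$, use the polynomials of degree at most three over the field with $D^u$ elements, followed by a map onto $U_k$ with equal fibers. Each class then has $n_0=(MD^4)^u$ items.

We apply this construction to $J\le K$ formulas of length at most $m$. Stack their matrices $\Gamma_1,\dots,\Gamma_J$ into one matrix $\Gamma$, acting on a common $\zeta$, and again take $\Sigma=\Gamma\Gamma^T$. Because $B^TB$ is the same for all the formulas, so is the quantity

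$$N^2=\operatorname*{avg}_vR_v^2,\qquad EN^2\le1.$$

Put $H=2^{K+2}Kn_0$ and $h_{jk}=2^kH^j$. Give each item of formula $j$ and class $k$ the price $h_{jk}/n_0$ and the ratio $p=h_{jk}^{-2}$. There are $n=m^{\Theta(K)}$ items, and the data can be computed in time $m^{O(K)}$.

**Lower bounds on the loss.** Let $A_j(y)$ be the sum of $c_iy_i^+$ over the items of formula $j$. We always have

$$L(y)\ge\sum_jA_j(y).\tag{4}$$

If formula $j$ is satisfiable, we also have

$$L(y)\ge\frac K{2\tau}-\frac{A_j(y)}{2\tau^2}\qquad(\tau\ge1/H).\tag{5}$$

To prove (5), let $X^{(j)}$ be the vector (3). Put

$$\zeta=\Gamma_j^+X^{(j)}+(I-\Gamma_j^+\Gamma_j)\gamma,$$

where $\gamma$ consists of independent random signs. Then $\Gamma\zeta$ has the required moments and extends $X^{(j)}$. Multiply it by an independent variable that equals $\tau H^j$ with probability $(\tau H^j)^{-2}$ and is otherwise zero. This preserves the moments.

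Each coordinate in class $(j,k)$ is now symmetric and equals $\tau h_{jk}$ with probability $\frac12(\tau h_{jk})^{-2}$. Since $p\le\frac12$, replacing $y_i$ by $y_i^+$ does not increase its expected loss. Its bracket in $L$ is therefore at least

$$\tfrac12(\tau h_{jk})^{-2}(\tau h_{jk}-y_i^+).$$

Multiplying by the prices and summing gives (5).

**Upper bounds on the loss.** In class $(j,k)$ take $y_{jk}=t_jh_{jk}$, where $1/K\le t_j\le1$. Then $A_j=Kt_j$. Let $T_j$ be the sum of $r_i(X_i-y_i)^+$ over the items of formula $j$. For every $\zeta$, the inequality $(x-y)^+\le x^2/(4y)$ gives

$$T_j\le KN^2/(4t_j).\tag{6}$$

Suppose formula $j$ is unsatisfiable, and put $\nu_v^2=R_v^2+\beta_v^2$. By (2), $\operatorname{avg}\nu_v^2\le2N^2$. Four-wise independence gives $\operatorname{avg}_\omega X^4\le3\nu_v^4$. Since $(x-y)^+\le\min(|x|,\,x^4/(3y^3))$, and $y_{jk}$ doubles with $k$,

$$T_j\le\frac1{t_j}\operatorname*{avg}_v\sum_k\min\Big(y_{jk}\nu_v,\ \frac{\nu_v^4}{y_{jk}^2}\Big)\le\frac4{t_j}\operatorname*{avg}_v\nu_v^2\le\frac{8N^2}{t_j}.\tag{7}$$

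Finally, different formulas cannot contribute heavily at the same time:

$$\sum_jT_j\le\max_jT_j+N^2.\tag{8}$$

Indeed, let $j$ be the largest index with $T_j>0$. Every coordinate satisfies $|X_i|\le\sqrt{n_0}\,N$, so $H^j\le Kn_0N$. Each earlier index $l$ has $T_l\le2^{K+1}H^lN$. These earlier terms total at most $2^{K+2}H^{j-1}N\le N^2$.

Now suppose an algorithm attains a factor $1\le\alpha<\sqrt K/30$ on these instances.

**Case 1. The algorithm estimates the loss.** Take $J=1$. If the formula is satisfiable, (4) and (5) with $\tau=1$ give $V\ge K/3$. If not, (7) with $t_1=K^{-1/2}$ gives $V\le9\sqrt K$. The estimate decides satisfiability.

**Case 2. The algorithm only chooses the stock.** Take $J=K$, obtain $y$, and discard a formula $j$ for which $A_j(y)$ is smallest. We claim that if some formula was satisfiable, then a satisfiable one remains.

This needs proof only when exactly one is satisfiable. Use $t=1$ for that formula and $t=1/K$ for the others. By (6)–(8),

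$$V\le K+(K-1)+8K+1=10K.$$

Thus $L(y)\le10\alpha K$, and (4) gives $A_j(y)\le10\alpha$. If formula $j$ were the satisfiable one, (5) with $\tau=20\alpha/K$ would give $L(y)\ge K^2/(80\alpha)$. Then $\alpha^2\ge K/800$, a contradiction.

Such a discarding rule decides satisfiability, by the self-reduction argument of Selman [13]. Start with a list containing the given formula. Substitute both values of the next variable in every member. Then apply the rule to $K$ members at a time until fewer than $K$ remain. When all variables are fixed, the list contains a true formula exactly when the original was satisfiable.

In both cases satisfiability is decided in time $m^{O(K)}$. It remains to prove the lemma.

**Proof of Lemma 2.** We use the following form of the PCP theorem, given by Feige [14, §2.1]. There is a constant $\delta_0>0$ and a polynomial-time reduction to formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least a fraction $\delta_0$ of the clauses.

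Let $m'\ge m$ be a multiple of five, polynomial in $m$, that bounds the number of clauses. Take disjoint copies of the formula until there are between $m'/2$ and $m'$ clauses. Fill up to exactly $m'$ with groups of five identical clauses on three new variables.

Now pass to equations over the field $\mathbb F$ of eight elements. Give each occurrence of a variable its own unknown $x$. Link it to the original variable by an equality, regarded as also involving a new dummy unknown. Replace each clause by the vanishing of a product of three factors, $1+x$ for a positive literal and $x$ for a negative one.

This gives $4m'$ equations $Q_e(x,x',x'')=0$ of degree at most three. Two equations share at most one unknown. The numbers of unknowns lying in one, two and five equations depend only on $m$. A satisfiable formula gives a solvable system. For an unsatisfiable one, reading the value $1$ as "true" and all other values as "false" shows that at least a fraction $\delta=\delta_0/8$ of the equations must fail.

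For each unknown $x$, introduce seven *shares* $x_j$, indexed by the nonzero $j\in\mathbb F$. Put $\chi_j=(j,j^2,j^3,j^4)$. The shares are the values of a polynomial of degree at most two exactly when $\sum_jx_j\chi_j=0$. Also $\sum_jQ(j)=Q(0)$ for every polynomial $Q$ of degree at most six. Define

$$b_{e,j}=\big(x_j\chi_j,\ x'_j\chi_j,\ x''_j\chi_j,\ Q_e(x_j,x'_j,x''_j)\big)\in\mathbb F^{13}.$$

Then $\sum_jb_{e,j}=0$ exactly when the shares come from three polynomials of degree at most two whose constant terms satisfy $e$.

For each equation $e$ and each unordered pair of distinct indices $j,k$, introduce a *mask* $t_{e,jk}\in\mathbb F^{13}$. Shares and masks will both be called coordinates. A *site* is a pair $(e,j)$. It sees its three shares and its six masks. A *view* is an assignment to these nine coordinates satisfying

$$\sum_{k\ne j}t_{e,jk}=b_{e,j}.\tag{9}$$

There are $M=28m'$ sites, each with $D=8^{68}$ views. Two distinct sites see at most one common coordinate.

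A view is determined by its shares $\mathbf x$ and five masks $t_1,\dots,t_5$. The additive characters of these free coordinates form an orthogonal basis of $\pm1$ functions on the views. Replace each character of the form $\psi(\mathbf x)\psi'(t_1+\dots+t_5)$ by $\psi(\mathbf x)\psi'(t_6)$. For fixed $\psi'$ this multiplies by a fixed sign function of $\mathbf x$, so the basis remains orthogonal. It now contains every character of every single coordinate seen by the site.

We give names to the basis functions. The constant has the same name at all sites. A nontrivial character of a single coordinate has the same name at all sites that see that coordinate. Every other basis function has a name of its own. The columns of $B$ are indexed by names. The entry in row $(v,a)$ is $1/D$ times the value at $a$ of the named function, or zero if $v$ does not use that name.

*Proof of (a).* Orthogonality of the bases gives the assertion about rows. It also shows that $B^TB$ is diagonal, each entry being $1/D$ times the number of sites using the name. When the columns are sorted by this number, $B^TB$ depends only on $m$.

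*Proof of (b).* Summing characters shows that the $(v,v')$ block of $BB^T$ is the uniform distribution on pairs of views that agree on all common coordinates.

Take a solution of the equations. For each unknown independently, choose a uniform polynomial of degree at most two with the prescribed constant term, and use its values as shares. Then, independently for each $e$, choose the masks uniformly subject to the seven equations (9). This is possible: on a connected graph in characteristic two, such equations are solvable exactly when their right sides sum to zero.

Two sites involve at most two indices $j$, so the distinct shares they see are independent and uniform. For a given $e$, fix the masks at one or two indices, subject to their own equations (9). The residual equations on the other indices have right sides summing to zero, so every such choice has the same number of completions. The number of choices does not depend on the shares. The pair of views is therefore uniform among agreeing pairs.

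*Proof of (c).* Let $z=B\zeta$. For each basis function $\psi$ at $v$, the sum $\sum_az(v,a)\psi(a)$ is the entry of $\zeta$ bearing its name. In particular, $z_0=\sum_az(v,a)$ is independent of $v$. By Fourier inversion, the sum of $z(v,a)$ over views giving a coordinate a specified value is the same at all sites that see that coordinate.

Write $\Delta_v(z)=\sum_az(v,a)^2-\max_az(v,a)^2$. We claim that

$$z_0^2\le\frac{28D}{\delta}\operatorname*{avg}_v\Delta_v(z).\tag{10}$$

We may assume $z_0=1$. Let $a_v$ maximize $|z(v,a)|$, and call $v$ *sharp* if $\sum_{a\ne a_v}|z(v,a)|<\frac12$. At a sharp site, the value that $a_v$ gives to a coordinate carries a sum greater than $\frac12$, and every other value carries less than $\frac12$. So the views $a_v$ at sharp sites agree with one another.

If all seven sites of $e$ are sharp, adding (9) gives $\sum_jb_{e,j}=0$. All such equations are thus satisfied by a single assignment of constant terms. At least a fraction $\delta/7$ of the sites must therefore fail to be sharp. Each of these has $\Delta_v\ge1/(4D)$, which proves (10).

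Next let $z(v,a)$ be vector valued, with each component in the range of $B$. Put $g(v,a)=\|z(v,a)\|_\infty$. The quantity $\Delta_v$ increases with the absolute values of its entries. Applying (10) to the largest component of $z_0$ therefore gives

$$\|z_0\|_\infty^2\le\frac{28D}{\delta}\operatorname*{avg}_v\Delta_v(g).$$

The triangle inequality gives $\max_ag(v,a)\le\|z_0\|_\infty+\sqrt{D\Delta_v(g)}$. Hence $\operatorname{avg}\max_ag^2\le C\operatorname{avg}\Delta_v(g)$, where $C=56D/\delta+2D$. With $\theta=C/(C+1)$, this reads

$$\operatorname*{avg}_v\max_ag^2\le\theta\operatorname*{avg}_v\sum_ag^2.\tag{11}$$

For $Z$ in the range of $B^{\otimes u}$, put

$$\Psi_i=\operatorname*{avg}_v\sum_{a_1,\dots,a_i}\ \max_{a_{i+1},\dots,a_u}Z(v,a)^2.$$

Fix $a_1,\dots,a_{i-1}$ and all sites except $v_i$. Apply (11) in the variables $(v_i,a_i)$, with components indexed by $a_{i+1},\dots,a_u$. Summing gives $\Psi_{i-1}\le\theta\Psi_i$. Thus $\Psi_0\le\theta^u\Psi_u$, which is (c). ∎

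Since $\log n=\Theta(K\log m)$, the choices $K$ constant, $K=\lceil(\log m)^{1/\epsilon}\rceil$ and $K=\lceil m^{\epsilon/2}\rceil$ give the three parts of our conclusion.

**THEOREM 2.** *Suppose a polynomial-time algorithm chooses the stock, or estimates the loss, within $\alpha(n)$ for all instances.*

1. *If $\alpha$ is bounded, then P = NP.*
2. *If $\alpha=O((\log n)^{1/2-\epsilon})$ for some $\epsilon>0$, then satisfiability can be decided in quasi-polynomial time.*
3. *If $\alpha=o(\sqrt{\log n/\log\log n})$, then satisfiability can be decided in time $2^{O(m^\epsilon)}$ for every $\epsilon>0$, contrary to the exponential time hypothesis.*

The factor $O(\log n)$ in Theorem 1 is nearly best as well. Take $J=1$, fix the stock at $t_1=1$, and use the losses $r_i(x-y_i)^+$. For an unsatisfiable formula the value is at most $8$, by (7). For a satisfiable one it is at least $K/8$, by the proof of (5) with $\tau=2$. Under the exponential time hypothesis, the general value therefore cannot be estimated within $o(\log n/\log\log n)$.

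## IV. SOME OBSERVATIONS ON SCARF'S RULE

Scarf compared his solution with the one for normal demand. With many items, a comparison of this kind determines exactly how well the loss can be estimated.

Let all the $p_i$ belong to a fixed nonempty set $\mathcal P$ of rationals in $(0,1)$. Let $G$ be standard normal, and let $R\ge0$ be independent of it. The least loss per unit price for the known demand $RG$ is

$$T_R(p)=\min_y\big[py+E(RG-y)^+\big].$$

Define

$$\rho(\mathcal P)^2=\inf\{ER^2:\ T_R(p)\ge s(p)\text{ for all }p\in\mathcal P\},$$

allowing the value $\infty$.

A centered normal vector of covariance $\Sigma$, multiplied by an independent $R/\sqrt{ER^2}$, still has covariance $\Sigma$. Hence $V\ge S/\rho(\mathcal P)$. We show that no efficient method improves on this factor.

Fix $1<\alpha<\rho(\mathcal P)$. The laws of $R$ with $ER^2\le1$ form a weakly compact convex set. On it the functions

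$$\psi_{p,y}(R)=\frac{py+E(RG-y)^+}{s(p)}$$

are affine and, by uniform integrability, continuous. Since $\alpha<\rho(\mathcal P)$, each law has $\psi_{p,y}<1/\alpha$ for some $p\in\mathcal P$ and some $y$. By compactness, finitely many pairs $(p_k,y_k)$ suffice.

Separate the image of the set of laws from the orthant in which all coordinates are at least $1/\alpha$. This gives $\epsilon>0$ and weights $\lambda_k$ of sum one with

$$\sum_k\lambda_k\psi_{p_k,y_k}(R)\le\frac1\alpha-\epsilon\qquad\text{whenever }ER^2\le1.\tag{12}$$

After a small perturbation, the weights are positive and rational.

Now use the covariance construction of Section III with a single formula. Choose a perfect square $q$ for which each $p_kq$ is an integer, and put

$$U_k=\big\{(\mathbf 1_A-p_k\mathbf 1)/\sqrt q:\ A\subset\{1,\dots,q\},\ |A|=p_kq\big\}.$$

By symmetry these sets qualify, with $\sigma_k=s(p_k)$ and $\Pi$ the projection onto $\mathbf 1^\perp$. Let $\Omega_k$ contain all maps into $U_k$. Divide a total price $\lambda_k/s(p_k)^2$ equally among the items of class $k$, and give them the ratio $p_k$. Then $S=1$.

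**Case 1. The formula is satisfiable.** Let $\eta$ be $\sqrt q$ times a random coordinate vector. Then (3) is a centered Bernoulli variable with parameter $p_k$. Its bracket in $L$ is at least $p_k(1-p_k)$ at every stock level. Hence $V=S$.

**Case 2. The formula is unsatisfiable.** We use the mean central limit theorem in Goldstein's form [15]. If the $Y_a$ are independent and centered, with total variance $\sigma^2>0$, and $\ell$ is 1-Lipschitz, then

$$\Big|E\ell\Big(\sum Y_a\Big)-E\ell(\sigma G)\Big|\le\sigma^{-2}\sum E|Y_a|^3.$$

For fixed $\zeta$ and $v$, it follows that

$$\operatorname*{avg}_\omega\,(X_{k,v,\omega}/\sigma_k-y_k)^+\le E_G(R_vG-y_k)^++\beta_v.$$

Take $y_i=\sigma_ky_k$ in class $k$. Apply (12) to $R=R_v$, with $v$ uniform and $\zeta$ random, and use (2). We obtain

$$V\le\frac1\alpha-\epsilon+\sqrt{\theta^uq}\,\sum_k\frac{\lambda_k}{s(p_k)}.$$

For a large enough constant $u$ this is at most $1/\alpha$. Since $u$, $q$ and the number of classes are constants, the construction takes polynomial time.

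**THEOREM 3.** *For instances with ratios in $\mathcal P$, we have $S/\rho(\mathcal P)\le V\le S$. For each $1<\alpha<\rho(\mathcal P)$, it is NP-hard to distinguish $V=S$ from $V\le S/\alpha$. Thus, unless P = NP, no polynomial-time algorithm estimates the loss within a constant smaller than $\rho(\mathcal P)$.*

This covers any procedure that supplies stock levels together with a valid guarantee. Unlike Theorem 2, it makes no claim about stock levels supplied without one.

The factor can be computed when all items have the same ratio $p$. By symmetry take $p\le\frac12$. Let $\varphi$ be the normal density, and define $g(p)$ by $P\{G>g(p)\}=p$.

For $y>0$, the function $w\mapsto E(\sqrt w\,G-y)^+$ has derivative $\varphi(y/\sqrt w)/(2\sqrt w)$. It is first convex and then concave. Its least concave majorant is linear up to $w=(y/z_*)^2$ and agrees with it afterwards, where

$$\varphi(z_*)=2z_*p_*,\qquad p_*=P\{G>z_*\},\qquad z_*\approx0.612,\quad p_*\approx0.270.$$

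For $y=0$ the function is already concave.

If $p\ge p_*$, Jensen's inequality at $y=g(p)$ shows that $R=1$ maximizes $T_R(p)$ subject to $ER^2\le1$. If $p<p_*$, use $y=z_*\sqrt{p_*/p}$. Jensen's bound is then attained when $R^2$ equals $p_*/p$ with probability $p/p_*$ and is otherwise zero. This $y$ is optimal for that law, since $P\{RG>y\}=p$. Therefore

$$\rho(\{p\})=\begin{cases}s(p)/\varphi(g(p)),&p_*\le p\le\frac12,\\[3pt]\sqrt{p_*(1-p)}\,/\varphi(z_*),&p<p_*.\end{cases}$$

| $c/r$ | Scarf's loss | Largest normal-mixture loss | Best efficient factor |
|---|---|---|---|
| .5 | .500 | .399 | 1.25 |
| .4 | .490 | .386 | 1.27 |
| .3 | .458 | .348 | 1.32 |
| .2 | .400 | .285 | 1.41 |
| .1 | .300 | .201 | 1.49 |
| .05 | .218 | .142 | 1.53 |
| .01 | .099 | .064 | 1.56 |

The losses are per unit of $r\sigma$. At $p=\frac12$ the factor is $\sqrt{\pi/2}$, the constant found in [9] for the little Grothendieck problem. For any common ratio it is below $1.58$.

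The growth in Theorem 2 comes from the variety of ratios. For the rationals in $[\epsilon,1-\epsilon]$, as $\epsilon\to0$,

$$\rho^2=\tfrac12\ln(1/\epsilon)+O(1).\tag{13}$$

For the lower bound, suppose $T_R\ge s$ on this interval. The derivative $T_R'$ is the decreasing quantile function of $RG$, and $s'=f$. Let $\tilde f$ equal $f$ on $[\epsilon,1-\epsilon]$, and the average of $f$ on each end interval. Integration by parts gives $\int T_R'\tilde f\ge\int\tilde f^2$. By the Cauchy–Schwarz inequality,

$$ER^2\ge\int_0^1\tilde f^2=1+\tfrac12\ln\frac{1-\epsilon}\epsilon.$$

For the upper bound, we use the known fact that $f$ is the decreasing quantile function of a scaled Student distribution with two degrees of freedom; see Das, Dhara and Natarajan [16]. Explicitly, $T_{R_0}=s$ when $R_0$ has density $x^{-3}e^{-1/(2x^2)}$.

Put $t=\epsilon^{-1/2}$. Let $R=R_0$ when $R_0\le t$, and $R=8t$ otherwise. Then $ER^2=\ln t+O(1)$. For $0\le y\le t$, the event $R_0>t$ contributes at most $0.4/t$ to $E(R_0G-y)^+$. It has probability at least $1/(3t^2)$, so it contributes at least $0.8/t$ to $E(RG-y)^+$. For $y>t$ and $p\ge\epsilon$ we have $py\ge s(p)$ directly. Thus $T_R\ge s$ on $[\epsilon,\frac12]$, and symmetry completes the proof of (13).

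## V. THE RESULTS WITH SALVAGE AND WITH NONNEGATIVE DEMAND

Salvage values $r_i'<c_i$ are handled as in [1], by subtracting $r_i'$ from both cost and price. All three theorems then apply with $p_i=(c_i-r_i')/(r_i-r_i')$.

Scarf required demand to be nonnegative. The hardness assertions of Theorems 2 and 3 remain true under this requirement. The distributions used in the reductions to bound the loss from below are bounded, as is $\Gamma\gamma$ for a vector $\gamma$ of random signs. A common bound can be computed from the matrices without deciding satisfiability. If the means are taken above it, every instance admits a nonnegative demand distribution and the lower bounds are unchanged. The upper bounds hold for any smaller class of distributions.

The guarantees $U$ and $S$ also remain valid for nonnegative demand. Their closeness to the optimum has been proved here only for the model without a sign restriction.

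## REFERENCES

1. H. E. Scarf, *A min–max solution of an inventory problem*, RAND Paper P-910, 1957.
2. G. Gallego and I. Moon, The distribution free newsboy problem: review and extensions, *J. Oper. Res. Soc.* 44 (1993).
3. E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Oper. Res.* 58 (2010).
4. D. Bertsimas, X. V. Doan, K. Natarajan and C.-P. Teo, Models for minimax stochastic linear optimization problems with risk aversion, *Math. Oper. Res.* 35 (2010).
5. G. A. Hanasusanto, D. Kuhn, S. W. Wallace and S. Zymler, Distributionally robust multi-item newsvendor problems with multimodal demand distributions, *Math. Program.* 152 (2015).
6. K. Natarajan and C.-P. Teo, On reduced semidefinite programs for second order moment bounds with applications, *Math. Program.* 161 (2017).
7. Y. Liu, S. Y. Gao, L. Zhang and Z. Zheng, A lifting-and-splitting framework for risk-averse distributionally robust multi-item newsvendor problems, Optimization Online, 2026.
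8. V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *Proc. SODA*, 2012.
9. J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.
10. A. Shamir, How to share a secret, *Comm. ACM* 22 (1979).
11. Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, Zero-knowledge from secure multiparty computation, *Proc. STOC*, 2007.
12. A. Broadbent and A. B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, *SIAM J. Comput.* 51 (2022).
13. A. L. Selman, P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP, *Math. Systems Theory* 13 (1979).
14. U. Feige, A threshold of ln n for approximating set cover, *J. ACM* 45 (1998).
15. L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.* 38 (2010).
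16. B. Das, A. Dhara and K. Natarajan, On the heavy-tail behavior of the distributionally robust newsvendor, *Oper. Res.* 69 (2021).
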